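# Tight Robustness Guarantees for Kernel Methods and Neural Networks with Optimal Dependence on the Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Formal guarantees against adversarial manipulation are often far below the perturbations found by attacks. We determine how expensive it is to close this gap, up to a tolerance $\varepsilon$ relative to the norm of the classifier. For Gaussian kernel classifiers and Euclidean perturbations we give a deterministic algorithm with running time $\mathrm{poly}(n,d)\cdot\exp(\tilde O(1/\varepsilon))$, for every radius and bandwidth. The exponent is the square root of the one obtained by dimension reduction and exhaustive search. For smooth neural networks of any width the same algorithm has exponent $\varepsilon^{-2/3}$. With box constraints, or for $p$-norms with $p>2$, the exponents rise to $\varepsilon^{-2}$ and $\varepsilon^{-1}$. All four are optimal, the first under the tensor PCA conjecture and the others under the Exponential Time Hypothesis. As a by-product, the spectral norm of a tensor $T$ of fixed order can be approximated within $\varepsilon\|T\|_F$ with exponent $\tilde O(1/\varepsilon)$ instead of $\tilde O(1/\varepsilon^2)$.

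## 1 Introduction

Small changes of the input can alter the decision of an accurate classifier [25]. Hein and Andriushchenko [13] derived instance-specific lower bounds on the size of such a change. They evaluated them for Gaussian kernel classifiers and for smooth networks with one hidden layer, and compared them with upper bounds from a box-constrained attack. For their regularized kernel classifier on MNIST the two bounds averaged $0.045$ and $3.12$. They left open how to obtain better bounds for kernel methods and tight bounds for deep networks.

Later certificates use abstract interpretation [22], Lipschitz estimates [9] or curvature [11, 24]. They are efficient, but exact only in special cases. Branch and bound converges to the true value [20], at a worst-case cost exponential in the dimension.

The dimension can be removed from the exponent if one allows an error $\varepsilon$ relative to a norm of the function. This is known for the tensor spectral norm [12], for optimization over separable states [23] and for the mode of a Gaussian density estimate [16]; see also [3, 5]. The algorithms of [12, 16, 23] reduce to about $\varepsilon^{-2}$ directions or samples and search them exhaustively. We know of no earlier exponent below $2$ for these problems.

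In this paper we show that on a Euclidean ball most of the relevant directions need not be searched. We obtain tight guarantees in time $\mathrm{poly}(\text{input})\cdot\exp(\tilde O(\varepsilon^{-\kappa}))$, where $\tilde O$ hides powers of $\log(1/\varepsilon)$ and $\kappa$ is as follows.

| | Euclidean ball | box constraints, or $p$-norm with $p>2$ |
|---|---|---|
| Gaussian kernel classifier | $1$ | $2$ |
| smooth neural network | $2/3$ | $1$ |

The left column is our main result. The upper bounds on the right follow from standard dimension reduction, and for kernels they concern sets whose radius is a bounded number of bandwidths. Section 5 shows that no entry can be lowered under the two hypotheses named in the abstract. Thus box constraints, which cost almost nothing in the linearized problem of [13], square the exponent of tight verification for kernel methods.

## 2 Tight Robustness Guarantees for Classifiers

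Let $f:\mathbb R^d\to\mathbb R^K$ predict class $c$ at $x$. The decision is constant on a set $\mathcal C\ni x$ if each cross term $g=f_c-f_j$, $j\ne c$, is positive there. We treat these terms separately. The size $\|g\|$ is the Hilbert space norm for kernel methods, and a weight norm defined in Section 2.3 for networks.

For $0<\varepsilon\le 1/2$, an **$\varepsilon$-verifier** returns one of the following:

- the statement that $g>0$ on $\mathcal C$, which must be true;
- a point $y\in\mathcal C$ with $g(y)\le\varepsilon\|g\|$.

This is the usual notion of completeness up to a tolerance [2]. For $\mathcal C=B_2(x,R)$, bisection over $R$ gives a guaranteed radius together with an input, arbitrarily close to that radius, whose margin is at most $\varepsilon\|g\|$.

Running times count arithmetic operations. Elementary functions and eigendecompositions are treated as primitives of polynomial cost, and convex functions are minimized approximately by the ellipsoid method. Unmarked norms of vectors and matrices are Euclidean and spectral. We write $\|h\|_M^2=h^\top Mh$, and $A[h]$ for the contraction of a symmetric tensor with $h$ in one index.

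### 2.1 A General Guarantee from Local Curvature

We cover the sphere by cells on which the function is almost quadratic. The cells are balls of a seminorm, and they can be long in most directions.

Let $q,m\ge2$ be integers and let $B_1,\dots,B_m$ be symmetric matrices with $\operatorname{tr}\big[(\sum_iB_i^2)^q\big]\le1$. For $h\in\mathbb R^m$ put
$$B(h)=\sum_ih_iB_i,\qquad N(h)=\big(\operatorname{tr}B(h)^{2q}\big)^{1/(2q)} .$$
We call such a seminorm *$q$-admissible*. We use the noncommutative Khintchine inequality [8]: for symmetric matrices $X_i$ and independent uniform signs $\xi_i$,
$$\mathbb E\operatorname{tr}\Big[\Big(\sum_i\xi_iX_i\Big)^{2q}\Big]\le(2q)^q\operatorname{tr}\Big[\Big(\sum_iX_i^2\Big)^q\Big].\tag{1}$$
The left side has degree $2q$ in the signs, so $2q$-wise independence suffices.

Part (a) of the next lemma is a constructive form of the dual Sudakov inequality [18], proved by Maurey's method [21]. Related nets were used for operator norms in [7].

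**Lemma 2.1.** *Let $N$ be $q$-admissible, let $1\le t\le m$ be an integer, and put $\delta=4q/\sqrt t$.*

*(a) One can construct in time $m^{O(qt)}$ a list $\mathcal L\subset\mathbb R^m$ such that every unit vector $v$ has some $\hat v\in\mathcal L$ with $N(v-\hat v)\le\delta$.*

*(b) If $e_1,\dots,e_t$ are orthonormal, then one of the $2^t$ unit vectors $e=t^{-1/2}\sum_i\pm e_i$ has $N(e)\le\delta$.*

*Proof.* The sum of $B(e_i)^2$ over a full orthonormal basis does not depend on the basis. Hence (1) gives, for every orthonormal system,
$$\mathbb E\,N\Big(\sum_i\xi_ie_i\Big)^{2q}\le(2q)^q.\tag{2}$$
This proves (b). For arbitrary vectors $h_i$, inequality (1) and the triangle inequality for the Schatten $q$-norm give
$$\mathbb E\,N\Big(\sum_i\xi_ih_i\Big)\le\Big(2q\sum_iN(h_i)^2\Big)^{1/2}.\tag{3}$$

Let $\Xi$ be a $2q$-wise independent sample space of vectors in $\{\pm1\}^m$. One can be constructed in time $m^{O(q)}$ [1]. Let $\mathcal L$ consist of all averages of $t$ elements of $\Xi\cup(-\Xi)\cup\{0\}$, with repetitions allowed.

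Fix a unit vector $v$. For each $\xi\in\Xi$, let $Y$ take the value $\operatorname{sign}(\langle\xi,v\rangle)\,\xi$ with probability $|\langle\xi,v\rangle|/|\Xi|$. These probabilities sum to at most one, and $Y=0$ otherwise. Then $\mathbb EY=v$. By Cauchy–Schwarz and (2),
$$\mathbb EN(Y)^2=\mathbb E_\xi\,|\langle\xi,v\rangle|N(\xi)^2\le\big(\mathbb E_\xi N(\xi)^4\big)^{1/2}\le2q .$$
The average $\hat v$ of $t$ independent copies of $Y$ lies in $\mathcal L$. Symmetrization and (3) give $\mathbb EN(v-\hat v)\le\frac2t\sqrt{2q\cdot 2qt}=\delta$. ∎

It remains to minimize a nonconvex quadratic over the intersection of a cell with the sphere. Part (b) makes this possible: every $t$-dimensional eigenspace contains a direction along which one can reach the sphere while hardly leaving the cell.

**Theorem 2.1.** *Let $N,t,\delta$ be as in Lemma 2.1. Let $G$ be twice differentiable on the unit ball of $\mathbb R^m$, with $\|\nabla^2G\|\le\Lambda$ and $\Lambda\ge1$. Let $P_c$ be its second order Taylor polynomial at $c$. Suppose that*
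$$|G(v)-P_c(v)|\le\omega\big(N(v-c)\big)\tag{4}$$
*for all $v,c$ in the ball, where $\omega$ is convex and nondecreasing. Then for $0<\eta\le1$, Algorithm 1 returns a unit vector $v$ with*
$$G(v)\le\min_{\|w\|=1}G(w)+2\omega(5\delta)+2\eta .$$
*It uses $(m^q\Lambda/\eta)^{O(t)}$ convex minimizations and evaluations of $N,G,\nabla G,\nabla^2G$.*

**Algorithm 1.** For every $\hat v\in\mathcal L$:

1. Find $c$ in the unit ball that minimizes $N(c-\hat v)$ up to $\delta$.
2. Let $H=\nabla^2G(c)$. Let $E$ be spanned by eigenvectors for its $t$ smallest eigenvalues, and let $\lambda$ be the largest of these eigenvalues. Let $H_-$ equal $\lambda I-H$ on $E$ and zero on $E^\perp$. Choose a unit vector $e\in E$ with $N(e)\le\delta$, and put
$$Q(v)=P_c(v)+\tfrac\lambda2(1-\|v\|^2).$$
3. For every $z$ in a $\sqrt{\eta/\Lambda}$-net of the unit ball of $E$, find $\mu$ that minimizes
$$\varphi(v)=Q(v)+\tfrac12\|v-z\|_{H_-}^2+\omega\big(N(v-c)+2\delta\big)$$
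over the unit ball, up to $\eta$. Record the points where the line $\mu+\mathbb Re$ meets the unit sphere.

Return the recorded point with the smallest value of $G$.

*Proof.* The first two terms of $\varphi$ have Hessian $H-\lambda I+H_-\succeq0$, so $\varphi$ is convex. The operation count follows from Lemma 2.1 and the size of the net.

Let $v^*$ minimize $G$ on the sphere, and consider $\hat v$ with $N(v^*-\hat v)\le\delta$. Then $N(c-\hat v)\le2\delta$, so $N(v^*-c)\le3\delta$. Consider the net point $z$ closest to the projection of $v^*$ onto $E$. Since $\|H_-\|\le2\Lambda$ and $Q=P_c$ on the sphere, (4) gives
$$\varphi(v^*)\le P_c(v^*)+\eta+\omega(5\delta)\le G(v^*)+\eta+2\omega(5\delta).$$

The function $Q$ is concave along $e$. So one endpoint $v=\mu+\tau e$ of the chord through $\mu$ satisfies $Q(v)\le Q(\mu)$. As $|\tau|\le2$, we also have $N(v-c)\le N(\mu-c)+2\delta$. Therefore
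$$G(v)\le Q(v)+\omega\big(N(v-c)\big)\le\varphi(\mu)\le\varphi(v^*)+\eta .\qquad∎$$

Searching the concave directions of a quadratic goes back at least to Vavasis [26]. Moving to the sphere along an eigenvector is the standard treatment of the hard case in trust region methods [17].

### 2.2 Evaluation of the Guarantee for Kernel Methods

We begin with the standard dimension reduction.

**Lemma 2.2.** *Let $M\succeq0$ have trace at most one, and suppose $|F(w)-F(w')|\le\ell\|w-w'\|_M$ on the unit ball. Restricting $F$ to the span of the top $m$ eigenvectors of $M$ increases its minimum on the unit sphere by at most $2\ell/\sqrt m$.*

*Proof.* Given a unit vector $w$, keep its first $m-1$ coordinates in the eigenbasis and put the remaining length into the $m$-th coordinate. Call the result $w'$. All eigenvalues from the $m$-th on are at most $1/m$, so $\|w-w'\|_M\le2/\sqrt m$. ∎

We will see that on a sphere a Gaussian kernel expansion is close to a polynomial
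$$F(w)=\sum_{j=0}^\ell\langle A_j,w^{\otimes j}\rangle,\qquad a_j=\|A_j\|_F,\qquad\sum_ja_j\le1,\tag{5}$$
with symmetric tensors $A_j$ and $\ell\ge3$. Omitting vanishing tensors, define $M$ by
$$\|h\|_M^2=\sum_{j\ge1}\|A_j[h]\|_F^2/a_j .$$
Then $\operatorname{tr}M\le1$, and Cauchy–Schwarz gives
$$\sum_{j\ge1}\|A_j[h]\|_F\le\|h\|_M.\tag{6}$$
Hence $|DF(w)[h]|\le\ell\|h\|_M$ on the unit ball, and Lemma 2.2 applies.

This leaves about $\varepsilon^{-2}$ directions. The example $m^{-1/2}\sum_{i\le m}w_i^3$ with $m\approx\varepsilon^{-2}$ shows that they can all matter. The next lemma is the key step. Once $t$ directions are removed, a single admissible seminorm controls all terms of degree at least three.

**Lemma 2.3.** *Let $F$ be as in (5) on $\mathbb R^m$, with $m\ge t+2$. Let $V$ be the orthogonal complement of the top $t$ eigenvectors of $M$, and put $q=\lceil\log_2m\rceil+1$. One can compute in time $m^{O(\ell)}$ a $q$-admissible seminorm $N$ on $V$ such that*
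$$|D^3F(w)[h,h,h]|\le\frac{3\ell^3}{\sqrt t}\,N(h)\,\|h\|^2\qquad\text{for }\|w\|\le1,\ h\in V .$$

*Proof.* For $h\in V$ we have $\|h\|_M^2\le\|h\|^2/t$. For $j\ge3$, restrict the first two indices of $A_j$ to $V$ and regard it as a map $Y_j:(\mathbb R^m)^{\otimes(j-2)}\to V\otimes V$. Define
$$Y=\big[\,Y_3/\sqrt{a_3},\dots,Y_\ell/\sqrt{a_\ell}\,\big],\qquad S=YY^\top,\qquad\Pi=S(S+I/t)^{-1}.$$
Then $0\preceq\Pi\preceq I$ and $\Pi\preceq tS$.

We have $D^3F(w)[h,h,h]=\langle h\otimes h,Y\zeta\rangle$, where $\zeta$ has the blocks
$$\zeta_j=j(j-1)(j-2)\sqrt{a_j}\;h\otimes w^{\otimes(j-3)}.$$
By (5), $\|\zeta\|\le\ell^3\|h\|$. By symmetry of $A_j$ and (6),
$$\|Y\zeta\|\le\ell^3\sum_j\|A_j[h]\|_F\le\ell^3\|h\|/\sqrt t .$$
Put $J=Y^\top Y+I/t$, so that $YJ^{-1}Y^\top=\Pi$. Cauchy–Schwarz gives
$$|\langle h\otimes h,Y\zeta\rangle|\le\|\Pi^{1/2}(h\otimes h)\|\,\|\zeta\|_J\le\|\Pi^{1/2}(h\otimes h)\|\;\ell^3\|h\|\sqrt{2/t}.\tag{7}$$

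Define $C(h):V\to V\otimes V$ by $C(h)b=\Pi^{1/2}(h\otimes b)$. For an orthonormal basis $(e_i)$ of $V$,
$$\sum_iC(e_i)C(e_i)^\top=\Pi\preceq I .$$
Also $\sum_iC(e_i)^\top C(e_i)\preceq I$, because for $b\in V$
$$\sum_i\|C(e_i)b\|^2\le t\sum_i\|Y^\top(e_i\otimes b)\|^2\le t\sum_j\frac{\|A_j[b]\|_F^2}{a_j}\le\|b\|^2 .$$

Now let
$$B(h)=\frac12\begin{pmatrix}0&C(h)\\C(h)^\top&0\end{pmatrix}.$$
These matrices have size at most $2m^2$, and $\sum_iB(e_i)^2\preceq I/4$. Since $2m^24^{-q}\le1$, they define a $q$-admissible seminorm $N$. Finally,
$$\|\Pi^{1/2}(h\otimes h)\|=\|C(h)h\|\le2N(h)\|h\|.$$
Insert this into (7) and use $2\sqrt2\le3$. ∎

Lemmas 2.1 and 2.3 each gain a factor $t^{-1/2}$ at a cost exponential in $t$. The gains multiply, whereas the exponents of the costs only add.

**Theorem 2.2.** *Let $F$ be as in (5), with its tensors given entrywise or as sums of symmetric rank one tensors. A unit vector that minimizes $F$ on the sphere up to $\varepsilon$ can be found deterministically in time*
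$$\mathrm{poly}(\text{input})\cdot\exp\big(O(\ell^3\varepsilon^{-1}\log^3(\ell/\varepsilon))\big).$$

*Proof.* The matrix $M$ can be computed in polynomial time in both representations. Indeed, for $A_j=\sum_rc_rx_r^{\otimes j}$ we have $a_j^2=\sum_{r,s}c_rc_s\langle x_r,x_s\rangle^j$ and
$$\|A_j[h]\|_F^2=\sum_{r,s}c_rc_s\langle x_r,x_s\rangle^{j-1}\langle x_r,h\rangle\langle x_s,h\rangle .$$
By Lemma 2.2 we may restrict to dimension $m\le\lceil(10\ell/\varepsilon)^2\rceil$, at an error of $\varepsilon/5$. The restriction still satisfies (5). We write out its $m^{O(\ell)}$ coefficients and recompute $M$.

Take $q$ as in Lemma 2.3 and $t=\lceil400\ell^3q/\varepsilon\rceil$. If $m<2t$, search a net of the sphere, using that $F$ is $\ell$-Lipschitz.

Otherwise let $u$ run through a $\theta$-net of the unit ball of $V^\perp$, where $\theta=(\varepsilon/(15\ell))^2$. For $v$ in the unit ball of $V$ define
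$$G_u(v)=F\big(u+\sqrt{1-\|u\|^2}\;v\big).$$
Moving $u$ by $\theta$ moves the argument of $F$ by at most $\theta+\sqrt{2\theta}\le3\sqrt\theta$. So the net costs an error of at most $\varepsilon/5$.

Two points of the ball are at distance at most $2$. By Taylor's theorem and Lemma 2.3, each $G_u$ therefore satisfies (4) with $\omega(s)=2\ell^3s/\sqrt t$. Apply Theorem 2.1 with $\Lambda=\ell^2$ and $\eta=\varepsilon/5$. Its error is
$$80\ell^3q/t+2\eta\le3\varepsilon/5 .$$
The total number of calls is $\exp(O(t\log^2(\ell/\varepsilon)))$. ∎

Now let $k(x,y)=e^{-\gamma\|x-y\|^2}$ and $g=\sum_{r=1}^n\beta_rk(x_r,\cdot)$, with $\|g\|^2=\sum_{r,s}\beta_r\beta_sk(x_r,x_s)$.

**Theorem 2.3.** *For Gaussian kernel classifiers and $\mathcal C=B_2(x,R)$ there is a deterministic $\varepsilon$-verifier with running time*
$$\mathrm{poly}(n,d)\cdot\exp\big(O(\varepsilon^{-1}\log^6(1/\varepsilon))\big),$$
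*uniformly in $R$, $\gamma$, the centers and the coefficients.*

*Proof.* Normalize so that $x=0$, $\gamma=1/2$ and $\|g\|=1$. Then $g$ is $1$-Lipschitz, because $\|k(y,\cdot)-k(y',\cdot)\|\le\|y-y'\|$.

*Large radii.* Put $n_0=\lceil2/\varepsilon^2\rceil$ and $b=\sqrt{2\log n_0}$. Any $n_0$ points $y_i$ at mutual distance at least $b$ have a kernel matrix of norm at most $2$. Thus $\sum_ig(y_i)^2\le2$, and some $y_i$ has $g(y_i)\le\varepsilon$. We are done if we can place such points in the ball.

- If $R\ge n_0b$, place them on a line.
- If $R\ge b$ and $\binom d2\ge n_0$, use points $b(e_i+e_j)/\sqrt2$ with $i<j$.
- If $R<n_0b$ and $\binom d2<n_0$, then $d=O(1/\varepsilon)$. An $\varepsilon$-net of the ball can be searched within the stated time.

*Radii $R<b$.* Expanding the exponential gives
$$g(y)=e^{-\|y\|^2/2}\sum_{j\ge0}\frac{\langle T_j,y^{\otimes j}\rangle}{\sqrt{j!}},\qquad\|g\|^2=\sum_j\|T_j\|_F^2,\tag{8}$$
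where $T_j=\sum_r\beta_re^{-\|x_r\|^2/2}x_r^{\otimes j}/\sqrt{j!}$. For a unit vector $w$ and $0\le s\le R$ this reads
$$g(sw)=F_s(w):=\sum_j\sqrt{\pi_j}\,\langle T_j,w^{\otimes j}\rangle,\qquad\pi_j=e^{-s^2}s^{2j}/j!.\tag{9}$$
The $\pi_j$ are Poisson probabilities. By Cauchy–Schwarz and Markov's inequality,
$$\sum_j\sqrt{\pi_j}\|T_j\|_F\le1,\qquad\sum_{j>\ell}\sqrt{\pi_j}\|T_j\|_F\le\big(e^{s^2}2^{-\ell}\big)^{1/2}.$$
So for some $\ell=O(\log(1/\varepsilon))$, the function $F_s$ is within $\varepsilon/4$ of a polynomial of the form (5).

Apply Theorem 2.2 with accuracy $\varepsilon/4$ for every $s$ in a grid of spacing $\varepsilon/4$. This yields $y\in\mathcal C$ with $g(y)\le\min_{\mathcal C}g+\varepsilon$. If $g(y)\le\varepsilon$, return $y$. Otherwise $g>0$ on $\mathcal C$. ∎

### 2.3 Evaluation of the Guarantee for Neural Networks

Let the activation satisfy $|\sigma'|,|\sigma''|,|\sigma'''|\le1$. This covers the softplus function $\log(1+e^z)$ used in [13], whose sharpness parameter can be absorbed into the weights. Biases are arbitrary.

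Put $F(v)=g(x+Rv)$. We compute from the weights a number $\Gamma$, unit vectors $a_r$ and a probability vector $\nu$ such that
$$|D^jF(v)[h,\dots,h]|\le\Gamma\sum_r\nu_r|\langle a_r,h\rangle|^j\qquad(j=1,2,3,\ \|v\|\le1),\tag{10}$$
and we set $\|g\|=\Gamma$. Let $u_r$ be the rows of the first layer, $a_r=u_r/\|u_r\|$ and $\rho_r=R\|u_r\|$.

For one hidden layer with output weights $w_r$, we have $\rho_r^j\le\rho_r+\rho_r^3$. So (10) holds with
$$\Gamma=\sum_r|w_r|(\rho_r+\rho_r^3)\tag{11}$$
and with $\nu$ proportional to the summands.

**Lemma 2.4.** *Let $g$ have $L$ hidden layers of any width, and let $\rho,A\ge1$. Suppose that all $\rho_r\le\rho$, and that each unit after the first layer, including the output, has incoming weights of $1$-norm at most $A$. Then (10) holds with $\Gamma=\rho^3(2A)^{3L}$.*

*Proof.* We show that each preactivation in layer $l$ has a probability vector $\nu$ for which its $j$-th derivative along $h$ is bounded by
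$$\big(\rho(2A)^{l-1}\big)^j\sum_r\nu_r|\langle a_r,h\rangle|^j .$$
In the first layer take a point mass. By the chain rule and Jensen's inequality, applying $\sigma$ multiplies the three bounds by at most $1$, $2$ and $5$, hence by at most $2^j$. A linear combination multiplies them by at most $A\le A^j$, once the vectors $\nu$ are averaged in proportion to the absolute weights. The output is layer $L+1$. ∎

**Theorem 2.4.** *Under (10), $F$ can be minimized over the unit sphere or the unit ball up to $\varepsilon\Gamma$, deterministically, in time*
$$\mathrm{poly}(\text{input})\cdot\exp\big(O(\varepsilon^{-2/3}\log(1/\varepsilon))\big).$$
*In particular there is an $\varepsilon$-verifier for $B_2(x,R)$ with this running time.*

*Proof.* Normalize $\Gamma=1$. The ball reduces to the sphere by adding a coordinate on which $F$ does not depend. Lemma 2.2, with $\ell=1$ and $M=\sum_r\nu_ra_ra_r^\top$, reduces the dimension to $m=O(\varepsilon^{-2})$ at an error of $\varepsilon/3$.

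On this subspace let $B(h)=\operatorname{diag}\big(\nu_r^{1/4}\langle a_r,h\rangle\big)$. Then $\operatorname{tr}[(\sum_iB_i^2)^2]\le\sum_r\nu_r=1$, so
$$N(h)=\Big(\sum_r\nu_r\langle a_r,h\rangle^4\Big)^{1/4}$$
is $2$-admissible. By (10) and Jensen's inequality, (4) holds with $\omega(s)=s^3$.

Theorem 2.1 with $\Lambda=1$ and $\eta=\varepsilon/6$ has error $2(40/\sqrt t)^3+\varepsilon/3$. This is at most $2\varepsilon/3$ for some $t=O(\varepsilon^{-2/3})$. If $m<t$, search a net instead. ∎

For the deep networks of Lemma 2.4, an absolute tolerance $\tau$ thus costs the exponent $\tilde O(\rho^2(2A)^{2L}\tau^{-2/3})$. It depends on neither the width nor the input dimension.

## 3 Robust Training and Other Consequences

The regularizer of [13] is a proxy for robustness. With a tight verifier, the classical margin perceptron enforces robustness itself, with no loss in the radius.

**Proposition 3.1.** *Let $(x_i,y_i)_{i=1}^n$ have labels $\pm1$. Suppose that some $g^*$ of norm at most one in the Hilbert space of the Gaussian kernel satisfies $y_ig^*\ge\varepsilon$ on every $B_2(x_i,R)$. Then one can find, in time $\mathrm{poly}(n,d)\exp(\tilde O(1/\varepsilon))$, a kernel classifier with at most $12/\varepsilon^2$ centers that is verified to be correct on all these balls.*

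*Proof.* Start from $g=0$. Whenever the $(\varepsilon/2)$-verifier for some $y_ig$ returns a point $z$, add $y_ik(z,\cdot)$ to $g$. Each update increases $\langle g,g^*\rangle$ by at least $\varepsilon$, and $\|g\|^2$ by at most $\varepsilon\|g\|+1$. Whenever $\|g\|\ge2/\varepsilon$, the norm therefore grows by at most $3\varepsilon/4$. After $T$ updates, $\varepsilon T\le\|g\|\le2/\varepsilon+1+3\varepsilon T/4$. Hence $T\le12/\varepsilon^2$. ∎

The next statement lowers the exponent $2$ of [12] and, for additive error, that of [16]. A different square root saving, measured in the dimension, was found for the best separable state problem in [4].

**Proposition 3.2.** *Up to a factor polynomial in the input size:*

*(a) the spectral norm of a real tensor $T$ of fixed order can be computed within $\varepsilon\|T\|_F$ in time $\exp(\tilde O(1/\varepsilon))$;*

*(b) a point maximizing $\frac1n\sum_re^{-\|y-x_r\|^2/2}$ up to $\varepsilon$ can be found in time $\exp(\tilde O(\varepsilon^{-2/3}))$.*

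*Proof.* (a) Let $T$ have order $\ell$. Regard $T(w_1,\dots,w_\ell)$ as a form in the concatenated vector. Its symmetric coefficient tensor has norm at most $\|T\|_F$. Its maximum on the unit sphere is $\ell^{-\ell/2}$ times the spectral norm. Apply Theorem 2.2.

(b) If the maximum is at most $\varepsilon$, any point will do. Otherwise a maximizer is at distance $s\le\sqrt{2\log(1/\varepsilon)}$ from some center. Try each center as the origin, and a grid of values of $s$. For unit $w$, the objective at $sw$ equals
$$\frac1n\sum_r\exp\big(-s^2/2-\|x_r\|^2/2+s\langle x_r,w\rangle\big).$$
For $j\le3$ we have $(s\|x_r\|)^je^{-(s-\|x_r\|)^2/2}=O((1+s)^6)$. So this function satisfies (10) with $\Gamma=O((1+s)^6)$. Apply Theorem 2.4. ∎

## 4 Box Constraints and Other Norms

Algorithm 1 uses that $1-\|v\|^2$ vanishes on the feasible set. For other sets we fall back on dimension reduction, which turns out to be optimal there. Let $\mathcal C\subset B_2(x,R)$ be a convex set over which convex functions can be minimized in polynomial time. Examples are a $p$-norm ball and its intersection with $[0,1]^d$.

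**Proposition 4.1.** *Up to a polynomial factor, there is an $\varepsilon$-verifier for $\mathcal C$ with running time $\exp(\tilde O(\varepsilon^{-1}))$ for networks, and $\exp(\tilde O(\varepsilon^{-2}))$ for Gaussian kernel classifiers with $\gamma R^2=O(1)$.*

*Proof.* Normalize $\|g\|=1$ and rescale $\mathcal C$ into the unit ball. Let $M\succeq0$ have trace at most one, and let $P$ project onto its top $t$ eigenvectors. For each $u$ in a $t^{-1/2}$-net of the unit ball of the range of $P$, find $c\in\mathcal C$ that minimizes $\|Pc-u\|$ up to $t^{-1/2}$. For any $v^*\in\mathcal C$, one of these points has $\|P(c-v^*)\|\le3/\sqrt t$. It then satisfies
$$\|c-v^*\|_M^2\le9/t+4/t=13/t .$$

For networks take $M=\sum_r\nu_ra_ra_r^\top$. By (10), the convex function
$$F(c)+\langle\nabla F(c),v-c\rangle+\tfrac12\|v-c\|_M^2$$
lies between $F(v)$ and $F(v)+\|v-c\|_M^2$. Minimize it over $\mathcal C$ for every $c$, with $t=O(1/\varepsilon)$.

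For kernels, in the normalization of (9), we have $F_R(v)=e^{-R^2(1-\|v\|^2)/2}g(Rv)$ on the whole ball. So it suffices to minimize $F_R$ up to $\varepsilon e^{-R^2/2}$. Truncate at degree $\ell=O(\log(1/\varepsilon))$ and use the matrix $M$ from Section 2.2. The best point $c$ is then optimal up to $\ell\sqrt{13/t}$, and $t=O(\ell^2/\varepsilon^2)$ suffices. ∎

## 5 Optimality of the Exponents

We use two hypotheses. The first is the **Exponential Time Hypothesis (ETH)**, which says that 3-SAT on $m$ variables cannot be solved in time $2^{o(m)}$. By sparsification [14], the quasi-linear PCP theorem [10] and the linear size reductions of [19], it has the following standard consequence.

> There are constants $\Delta,a>0$ such that, for no $\eta>0$, an algorithm with running time $\exp(m^{1-\eta})$ solves this problem: given $\theta$ and a graph with $m$ vertices and maximum degree at most $\Delta$, decide whether its maximum cut is at least $\theta m$ or at most $(\theta-a)m$.

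The second is the **tensor PCA conjecture**. Let $Z\in(\mathbb R^m)^{\otimes3}$ have independent standard Gaussian entries, and let $v$ be uniform in $\{\pm m^{-1/2}\}^m$.

> For no constants $C,\eta>0$ can $Z$ be distinguished from $Z+C\sqrt m\,v^{\otimes3}$ in time $\exp(m^{1-\eta})$ with error probability tending to zero.

This is the weak signal end of the conjectured tradeoff between signal and running time. It agrees with the known algorithms [27] and with low-degree lower bounds [15].

**Lemma 5.1.** *Let $p(y)=\sum_{j\le4}\langle A_j,y^{\otimes j}\rangle$ be a polynomial on $\mathbb R^m$ with polynomially bounded coefficients. The function $e^{-\|y\|^2/2}p(y)$ has Hilbert space norm $O(\sum_j\|A_j\|_F)$ for $\gamma=1/2$. A kernel expansion within $1/m$ of it in norm, and hence uniformly, can be computed in polynomial time.*

*Proof.* The norm is given by (8), which extends to the completed space. In each monomial replace every factor $y_i$ by $(e^{\tau y_i}-1)/\tau$. After multiplication by $e^{-\|y\|^2/2}$ this is a combination of at most $16$ kernel functions. By (8), its distance from the original term is $O(\tau)$, with a universal constant because at most four variables occur. Take $\tau$ to be a sufficiently small inverse power of $m$. ∎

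**Theorem 5.1.** *Let $\kappa$ be an entry of the table in Section 1 and let $\eta>0$. There is no $\varepsilon$-verifier for the corresponding problem with running time $\mathrm{poly}(\text{input})\cdot\exp(\varepsilon^{-\kappa+\eta})$. For kernels on the Euclidean ball this assumes the tensor PCA conjecture, and for the other three entries it assumes ETH. The bounds hold already for $\gamma R^2=1/2$, and for softplus networks with one hidden layer and norm (11).*

*Proof.* In each case we build an instance in dimension $m$ with $\varepsilon=\Theta(m^{-1/\kappa})$. In one alternative $g$ is negative somewhere on $\mathcal C$, and in the other $g>\varepsilon\|g\|$ on all of $\mathcal C$. A verifier distinguishes the two, so the stated running time would contradict the hypothesis. The gaps below leave room for rounding all numbers to $O(\log m)$ bits.

*Kernels, Euclidean ball.* A net argument gives a constant $C_0$ such that $|\langle Z,y^{\otimes3}\rangle|\le C_0\sqrt m$ on the unit ball, with probability tending to one. Take $C=2C_0+2$. For the observed tensor $T$ put
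$$p(y)=(C_0+1)\sqrt m-\langle T,y^{\otimes3}\rangle .$$
Without the spike, $p\ge\sqrt m$ on the unit ball. With the spike, $p(v)\le-\sqrt m$. In both cases $\|T\|_F=O(m^{3/2})$ with probability tending to one. Lemma 5.1 gives an instance with $\varepsilon=\Theta(1/m)$.

*Kernels, other sets.* We use a Max-Cut reduction of the kind known for matrix $p$-norms [6]. Let $\mathcal C=B_p(0,m^{1/p-1/2})$ with fixed $p\in(2,\infty]$. This set lies in the Euclidean unit ball and contains the vertices $\{\pm m^{-1/2}\}^m$. For $p=\infty$ it is a box, so after an affine rescaling this case also covers a Euclidean ball intersected with $[0,1]^m$.

Let $r(y)$ be the distance from $y$ to the nearest vertex. There is $c_p>0$ with
$$1-\|y\|^2\ge c_p\,r(y)^2\qquad\text{on }\mathcal C.\tag{12}$$
For $p=\infty$ this follows from $1-s^2\ge(1-s)^2$ on $[0,1]$. For finite $p$, consider $s^p-1-\frac p2(s^2-1)$ for $s\ge0$. This function is positive except at $s=1$, has positive second derivative there, and grows faster than $s^2$. So it is at least a constant times $(s-1)^2$. Averaging over $s=\sqrt m\,|y_i|$ gives (12).

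For a graph with edge set $\mathcal E$ let $Q(y)=\frac14\sum_{ij\in\mathcal E}(y_i-y_j)^2$. At a vertex it equals the size of the corresponding cut divided by $m$, and it is $\Delta$-Lipschitz on the unit ball. Put
$$\Phi(y)=\theta-\frac a2-Q(y)+\frac{\Delta^2}{ac_p}(1-\|y\|^2).$$
If there is a large cut, then $\Phi\le-a/2$ at some vertex. If all cuts are small, then on $\mathcal C$
$$\Phi(y)\ge\frac a2-\Delta r(y)+\frac{\Delta^2}ar(y)^2\ge\frac a4 .$$
The coefficient tensors of $\Phi$ have norm $O(\sqrt m)$. Lemma 5.1 gives an instance with $\varepsilon=\Theta(m^{-1/2})$.

*Networks, other sets.* The same $\Phi$ is a constant plus $O(m)$ squares of linear forms $s$, with bounded coefficients. For softplus,
$$4\tau^{-2}\big(\sigma(\tau s)+\sigma(-\tau s)-2\sigma(0)\big)=s^2+O(\tau^2s^4).$$
On the unit ball the fourth powers of these linear forms sum to $O(1)$. A small constant $\tau$ therefore gives a network within $a/8$ of $\Phi$. It has $\Gamma=O(m)$ by (11), so we can take $\varepsilon=\Theta(1/m)$.

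*Networks, Euclidean ball.* On the unit ball put
$$\Psi(y)=\theta-\frac a2-\frac1{2\sqrt m}\sum_{ij\in\mathcal E}|y_i-y_j|+\frac\Delta{\sqrt m}\sum_i\big||y_i|-m^{-1/2}\big| .$$
Rounding $y$ to the nearest vertex does not increase $\Psi$. So the minimum of $\Psi$ is at most $-a/2$ if there is a large cut, and at least $a/2$ if all cuts are small.

The function $\Psi$ is a constant plus $O(m)$ ReLU units, with outer weights $O(m^{-1/2})$ and inner weights of norm $O(1)$. Replace each $\max\{s,0\}$ by $\sigma(b\sqrt m\,s)/(b\sqrt m)$. The total error is $O(1/b)$, which is below $a/4$ for a large constant $b$. The resulting network has $|w_r|=O(1/m)$ and $\rho_r=O(\sqrt m)$. Thus $\Gamma=O(m^{3/2})$, and we can take $\varepsilon=\Theta(m^{-3/2})$. ∎

**Outlook.** For both model classes of [13], the exponential part of the cost of a tight guarantee depends on the relative tolerance and on the shape of the perturbation set, and not on the dimension. These are complexity results, and we make no claim that the algorithms are practical as stated. The main open problem is to derive the optimality of the exponent $1$ for kernels from a worst-case hypothesis. It would also be useful to reduce the dependence on depth in Lemma 2.4, and to try the seminorm of Lemma 2.3 as a branching rule in existing verifiers.
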